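# The Price of One Step-size in Gradient TD: Lower Bounds and Matching Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Temporal Difference (GTD) algorithms converge off-policy whenever the TD matrix $A$ is nonsingular. They were designed with two step-sizes, and Impression GTD (Yao, 2023) removes one of them. We determine what this removal costs. Let $\sigma$ be the smallest singular value of $A$, after the sampled matrices are normalized.

We prove that **every** convergent linear update rule with one constant step-size needs $\Omega(\sigma^{-3})$ transitions to reach and keep a fixed relative accuracy. The rule may use any number of helper variables and any batch size. Impression GTD attains this bound up to a logarithm, with batches of size about $1/\sigma$. The original GTD with two step-sizes needs only $O(\sigma^{-2})$ transitions, which is optimal among all estimators.

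For a subclass containing Impression GTD and the fixed-ratio forms of GTD, GTD2 and TDC, the lower bound also covers step-size schedules and iterate averaging. Up to logarithms, the best relative mean squared error in this subclass after $N$ transitions is
$$\min\Big\{1,\ \frac1{\sigma^2N}+\frac1{\sigma^6N^2}\Big\}.$$
A second step-size removes the last term.

## 1. Introduction

TD learning with linear function approximation can diverge off-policy. GTD, GTD2 and TDC (Sutton et al., 2008, 2009) restore convergence by adding a helper vector with its own step-size. Two step-sizes are hard to tune, so there has been steady interest in single-time-scale algorithms. One can fix the ratio of the step-sizes. One can also drop the helper and multiply estimates from separate samples, as in Impression GTD (Yao, 2023) and the algorithm of Qian and Zhang (2025).

These algorithms are usually compared by how their error depends on the number of steps. By that measure nothing is lost, since essentially $O(1/t)$ rates are available with one step-size or with two. We ask whether something is lost in the dependence on the problem. Consider an algorithm that meets three requirements:

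1. It converges to the TD solution on all nonsingular off-policy problems.
2. Its update is linear in its internal variables.
3. One step-size multiplies the whole update.

How fast can the best such algorithm be? We show that it is slower than two-step-size GTD by a factor of $1/\sigma$, up to a logarithm. Requirement 1 forces the rate of contraction to vanish at least quadratically in $\sigma$. An unbiased estimate of a quadratic has unavoidable second-order noise, and a single step-size cannot suppress that noise without slowing the contraction.

Section 2 gives the setting and earlier work. Section 3 defines the class of rules, and Section 4 presents the hard problem. Section 6 works out two examples, and Section 7 concludes.

The main results are in Section 5. Theorem 1 is the lower bound for all convergent rules. Theorem 2 is a bound at every sample size, with schedules and averaging, for the rules we call regular. Theorems 3 and 4 are matching upper bounds for Impression GTD and GTD. They hold in every dimension, for the last iterate, without projections.

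## 2. Background, Related Work & Discussions

### 2.1 The setting

Transitions $(\phi,r,\phi')$ are drawn i.i.d. from a distribution $\mu$, with features in $\mathbb R^d$ and discount factor $\gamma$. Write
$$\hat A=\phi(\gamma\phi'-\phi)^\top,\qquad \hat b=r\phi,\qquad A=\mathbb E\hat A,\qquad b=\mathbb E\hat b.$$
Importance ratios, if present, are absorbed into $\hat A$ and $\hat b$. The TD solution and its noise level are
$$\theta^*=-A^{-1}b,\qquad \nu^2=\mathbb E\|\hat A\theta^*+\hat b\|^2 .$$

**Assumption 1.** For every vector $v$, $\mathbb E\|\hat Av\|^2\le\|v\|^2$ and $\mathbb E\|\hat A^\top v\|^2\le\|v\|^2$. Also $\sigma_{\min}(A)\ge\sigma>0$ and $\nu<\infty$.

For bounded features the first condition is a choice of scale. It implies $\|A\|\le1$. Let $\mathcal P_\sigma$ be the class of problems satisfying Assumption 1. The *relative error* of an estimate $\hat\theta$ is
$$\mathbb E\|\hat\theta-\theta^*\|^2\big/\big(\|\theta^*\|^2+\nu^2\big).$$
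All algorithms start at zero. As in the rate analysis of Yao (2023), every batch is a fresh draw from $\mu$.

### 2.2 GTD and Impression GTD

Both algorithms minimize the NEU objective $\|A\theta+b\|^2$. GTD uses one transition per step:
$$\theta_{t+1}=\theta_t-\alpha\hat A_t^\top u_t,\qquad u_{t+1}=u_t+\beta(\hat A_t\theta_t+\hat b_t-u_t).\tag{1}$$
Impression GTD draws two independent batches of size $m$ at each step. With batch means $A_1$ and $(A_2,b_2)$, it sets
$$\theta_{t+1}=\theta_t-\alpha A_1^\top(A_2\theta_t+b_2).\tag{2}$$
Both cost $O(d)$ operations per transition.

### 2.3 Related work

The closest work is Yao (2023). It states a linear rate for (2), and a batch size of order $1/\sigma$ already appears there as a sufficient condition. Its residual error is of order $\alpha/(m\sigma^2)$, which leads to a cost of order $\sigma^{-4}$ for fixed accuracy. Theorem 3 improves the residual to order $\alpha/m+\alpha/(m^2\sigma^2)$. We do not use that paper's $L$-$\lambda$ smoothness lemma. Its proof relies on $\|Hx\|=\|H^\top x\|$, which fails for non-normal $H$.

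Sharp dependence on the sample size for two-time-scale methods is studied by Dalal et al. (2020), Kaledin et al. (2020) and Haque et al. (2024). Lakshminarayanan and Szepesvári (2018) and Raj et al. (2022) obtain $O(1/t)$ rates with averaging. Li et al. (2023) give a high-probability bound for TDC with explicit constants, which scales as $\sigma^{-8}$ for well-conditioned features. We know of no earlier lower bound that separates the whole single-time-scale class from two-step-size methods.

Related questions arise for bilinear games. Loizou et al. (2020) use a two-sample gradient like (2). Hsieh et al. (2020) show that a second step-size repairs the non-convergence of stochastic extragradient. Li et al. (2022) analyze averaged and restarted extragradient with a noisy matrix. Their burn-in time is of order $\sigma^{-3}$ in our normalization, as an upper bound for that algorithm.

Treating a whole class of linear iterations through polynomials follows Arjevani et al. (2016) and Arjevani and Shamir (2016). Our proofs also use the second-order variance bound of Bhattacharyya (1946), a power-sum argument in the style of Turán (1984), minimal realizations from linear systems theory, and analytic perturbation of spectral projectors (Kato, 1966).

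## 3. One-Step-size Rules

**Definition 1.** A *rule* consists of a dimension $n$, an output matrix $P\in\mathbb R^{d\times n}$, and a mean update $z\mapsto M(\mu)z+h(\mu)$ on $\mathbb R^n$. An *implementation* with deterministic step-sizes $\alpha_t>0$ and batch sizes $m_t\ge1$ is
$$z_{t+1}=z_t+\alpha_t(\hat M_tz_t+\hat h_t),\qquad z_0=0,\qquad\theta_t=Pz_t.\tag{3}$$
Here $(\hat M_t,\hat h_t)$ is any function of $m_t$ fresh transitions that is unbiased for $(M(\mu),h(\mu))$ under every $\mu$.

A rule *converges on $\mu$* if every eigenvalue of $M(\mu)$ has negative real part and $-PM(\mu)^{-1}h(\mu)=\theta^*$. This is the usual O.D.E. condition.

There is no restriction on $n$, on the computation per step, or on how the transitions in a batch are combined. The rule is fixed, but its implementation may be tuned with full knowledge of the problem.

Impression GTD is a rule with $M=-A^\top A$. GTD, GTD2 and TDC are rules once the ratio $\eta=\beta/\alpha$ is fixed. Letting $\eta$ depend on the problem is what it means to have a second step-size.

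## 4. A Two-State Problem

We use a rescaled form of the example of Tsitsiklis and Van Roy (1996). There are two states, and the target policy moves from either of them to state 2. Set
$$\gamma=\tfrac56,\qquad\phi(1)=\sqrt{3/2},\qquad\phi(2)=2\sqrt{3/2},\qquad r(i)=1/\phi(i).$$
Under $\mu_\epsilon$, with $|\epsilon|<1$, state 1 is sampled with probability $(1+\epsilon)/2$. Then $\hat b=1$, and $\hat A$ is a sign $X\in\{-1,1\}$ with mean $\epsilon$. Hence
$$A=\epsilon,\qquad\theta^*=-1/\epsilon,\qquad\nu^2=(\theta^*)^2-1 .$$
The problem lies in $\mathcal P_\sigma$ when $|\epsilon|\ge\sigma$.

On this family we write $M(\epsilon)$ and $h(\epsilon)$. They are polynomials in $\epsilon$, because they have unbiased estimators from finitely many signs. Primes now denote derivatives in $\epsilon$.

**Definition 2.** A rule is *convergent* if it converges on $\mu_\epsilon$ for all sufficiently small $\epsilon\ne0$, of either sign. It is *regular* if, in addition, $n-1$ eigenvalues of $M(0)$ have negative real part and $\det M(\epsilon)$ vanishes to order exactly two at zero.

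Any rule that converges on all nonsingular problems is convergent in this sense. Impression GTD has $M=-\epsilon^2$ and is regular. With $v=\mathbb E\phi^2>0$, the matrices of GTD, GTD2 and TDC are
$$\begin{pmatrix}0&-\epsilon\\ \eta\epsilon&-\eta\end{pmatrix},\qquad\begin{pmatrix}0&-\epsilon\\ \eta\epsilon&-\eta v\end{pmatrix},\qquad\begin{pmatrix}\epsilon&-\epsilon-v\\ \eta\epsilon&-\eta v\end{pmatrix}.$$
Each has determinant $\eta\epsilon^2$ and negative trace near zero, so each is regular.

Informally, the exponent three arises as follows. Group the steps into blocks whose step-sizes sum to a constant. Convergence for both signs of $\epsilon$ limits the contraction per block to about $1-\epsilon^2$, so $\epsilon^{-2}$ blocks are needed. A block of $k$ transitions estimates this factor with variance at least of order $k^{-2}$. Stability then requires $k\gtrsim1/|\epsilon|$.

## 5. Analysis

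In the lower bounds, $c$, $C$ and the constants in $O(\cdot)$ depend only on the rule and on the cap $\bar\alpha$ of Theorem 1. They may change from line to line. We take $|\epsilon|$ sufficiently small in terms of the same data.

### 5.1 Slow eigenvalues and blocks

Fix a convergent rule. By continuity, the spectrum of $M(0)$ lies in the closed left half-plane. Moreover $M(0)$ is singular, since otherwise $PM^{-1}h=1/\epsilon$ would stay bounded near zero.

Call an eigenvalue of $M(\epsilon)$ *slow* if it tends to the imaginary axis as $\epsilon\to0$, and *fast* otherwise. Eigenvalues are counted with multiplicity. Let $\Pi(\epsilon)$ be the spectral projector of the slow eigenvalues, and let $s(\epsilon)$ be their sum. Both are real and analytic near zero.

We have $s(0)=0$, and $s<0$ on both sides of zero. Thus $s'(0)=0$, and
$$|s(\epsilon)|\le C\epsilon^2,\qquad\text{with }|s(\epsilon)|\le C|\epsilon|^3\text{ if }s''(0)=0.\tag{4}$$
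For a slow eigenvalue $\lambda$ and bounded $\alpha$,
$$|1+\alpha\lambda|\ge1+\alpha\operatorname{Re}\lambda\ge e^{2\alpha\operatorname{Re}\lambda}.\tag{5}$$

We need three lemmas. The first is Bhattacharyya's second score for signs.

**Lemma 1.** Let $|\epsilon|\le1/2$. There is a function $Z$ of $k$ transitions, depending on $\epsilon$, such that $\mathbb EZ=0$, $\mathbb EZ^2\le4k^2$, and every function $f$ of these transitions satisfies $\mathbb E[fZ]=\frac{d^2}{d\epsilon^2}\mathbb Ef$.

*Proof.* The likelihood is $\prod_i(1+\epsilon X_i)/2$. Its second derivative divided by itself is $Z=2\sum_{i<j}\xi_i\xi_j$, where $\xi_i=X_i/(1+\epsilon X_i)$. The $\xi_i$ are independent, with mean zero and variance $1/(1-\epsilon^2)$. So $\mathbb EZ^2=2k(k-1)/(1-\epsilon^2)^2\le4k^2$. ∎

The second lemma says that curvature of $s$ is visible within one block, however the steps in the block are arranged.

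**Lemma 2.** Suppose $s''(0)\ne0$. There are $L,c>0$ such that the following holds for every sufficiently small $\alpha_0$. If step-sizes $\alpha_i\le\alpha_0$ have sum in $[L,L+\alpha_0]$, then $K(\epsilon)=\prod_i(I+\alpha_iM(\epsilon))$ satisfies
$$K=e^{LM(0)}+O(\alpha_0+|\epsilon|),\qquad\big|\operatorname{tr}(\Pi K^{-1}K'')\big|\ge c .$$

The proof is in Appendix A.1. The third lemma removes internal variables that are never excited or never observed.

**Lemma 3.** Every convergent rule has a convergent *reduced rule* with the following property. For any implementation with constant $\alpha$ and $m$, the reduced rule has an implementation with the same $\alpha,m$, with i.i.d. updates, and with no larger mean squared error at any step. If these errors are bounded in $t$, then the reduced implementation satisfies
$$\sup_t\ \mathbb E\big\|(I+a\hat M_{t-1})\cdots(I+a\hat M_0)\big\|^2<\infty\qquad\text{for all }0<a\le\alpha .\tag{6}$$

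The proof is in Appendix A.2.

### 5.2 The lower bound for all rules

**Theorem 1.** For every convergent rule and every $\bar\alpha>0$, there are $\delta,c,\epsilon_0>0$ with the following property. Let $0<|\epsilon|\le\epsilon_0$. Take any implementation with constant step-size $\alpha\le\bar\alpha$ and any constant batch size $m$. If, on $\mu_\epsilon$,
$$\mathbb E(\theta_t-\theta^*)^2\le\delta(\theta^*)^2\qquad\text{for all }t\ge T,$$
then $mT\ge c|\epsilon|^{-3}$.

*Proof.* By Lemma 3 we may assume that the rule is reduced and that (6) holds. Take $\delta<1$, so that $T\ge1$. Fix $\alpha_0$ small enough that $|1+a\lambda|\le e^{-ca}$ for all fast $\lambda$ and $a\le\alpha_0$. If $s''(0)\neq0$, take it also small enough for Lemma 2 and for Step 2 below.

**Step 1: accuracy requires $\alpha T|s(\epsilon)|\ge1/2$.**

Let $G=I+\alpha M$, with eigenvalues $g_i=1+\alpha\lambda_i$, and let $z^*=-M^{-1}h$. Then $\mathbb E\theta_t-\theta^*=-PG^tz^*$, so
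$$|PG^tz^*|\le\sqrt\delta\,|\theta^*|\qquad(t\ge T).\tag{7}$$
Put $k=\lceil\alpha_0/\alpha\rceil$, and define the polynomials
$$f(x)=\prod_{i\text{ fast}}\Big(1+\frac{x^k-1}{1-g_i^k}\Big),\qquad q(x)=\prod_{i\text{ slow}}\Big(1-\frac{x^T}{g_i^T}\Big).$$
Each factor vanishes at its own $g_i$. By the Cayley–Hamilton theorem, $f(G)q(G)=0$.

For fast $i$ we have $|1-g_i^k|\ge c$. Indeed, if $\alpha<\alpha_0$ then $|g_i^k|\le e^{-c\alpha_0}$. Otherwise $k=1$ and $|1-g_i|\ge\alpha_0|\lambda_i|$. So the absolute values of the coefficients of $f$ sum to at most $C$. By (5), those of $q$ sum to at most $2^ne^{2\alpha T|s|}$.

Since $k\alpha\le C$, the powers $G^j$ with $j\le k$ are bounded. Also
$$(G^k-I)z^*=-\alpha\sum_{j<k}G^jh=O(1).$$
Expanding the product that defines $f$ therefore gives $Pf(G)z^*=\theta^*+O(1)$.

On the other hand, $f(G)=f(G)(I-q(G))$, and $f(1-q)$ contains only monomials of degree at least $T$. By (7),
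$$|\theta^*|-C\le C\sqrt\delta\,e^{2\alpha T|s|}\,|\theta^*| .$$
For small $\epsilon$ the left side is at least $|\theta^*|/2$. A sufficiently small $\delta$ now gives $\alpha T|s|\ge1/2$.

If $s''(0)=0$, then (4) gives $T\ge c|\epsilon|^{-3}$ and we are done. Assume from now on that $s''(0)\ne0$.

**Step 2: stability requires $m\ge c\alpha/|\epsilon|$.**

Let $a=\min\{\alpha,\alpha_0\}$ and $\ell=\lceil L/a\rceil$. Split the product in (6) into independent blocks $\hat K_1,\hat K_2,\dots$ of $\ell$ steps. Each block uses $\ell m$ transitions and has mean $K=(I+aM)^\ell$.

Let $Z_j$ be the score of block $j$ from Lemma 1. For any real $y$ and any number of blocks $B$,
$$\mathbb E\Big[\hat K_B\cdots\hat K_1\prod_{j=1}^B(1+yZ_j)\Big]=(K+yK'')^B .$$
By Cauchy–Schwarz and (6), the norm of the left side is at most $(1+4y^2\ell^2m^2)^{B/2}$ times a number independent of $B$. Hence the spectral radius satisfies
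$$\log\rho(K+yK'')\le2y^2\ell^2m^2.\tag{8}$$

For a matrix $W$ near $e^{LM(0)}$, let $D(W)$ be the product of those eigenvalues of $W$ that are near the unit circle. This group is separated from the rest of the spectrum, so $D$ is analytic and nonzero on a fixed neighborhood of $e^{LM(0)}$. For small $\alpha_0$, $\epsilon$ and $y$, both $K$ and $K+yK''$ lie in a compact part of this neighborhood. The spectral projector of the group for $K$ is $\Pi$.

In coordinates adapted to $\Pi$, the perturbed invariant subspace is the graph of a map of size $O(y)$. The restriction of $K+yK''$ to it is represented by $\Pi(K+yK'')\Pi+O(y^2)$ on the range of $\Pi$. Thus
$$\log|D(K+yK'')|=\log|D(K)|+y\operatorname{tr}(\Pi K^{-1}K'')+O(y^2).$$
By (4) and (5), $\log|D(K)|\ge2\ell a\,s\ge-C_1\epsilon^2$. By Lemma 2, we can choose the sign of $y$ so that the linear term is at least $c_1|y|$. By (8), the left side is at most $2ny^2\ell^2m^2$. Therefore
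$$c_1|y|-C_1\epsilon^2\le Cy^2\ell^2m^2 .$$
Taking $|y|=2C_1\epsilon^2/c_1$ gives $\ell m\ge c/|\epsilon|$. Since $\ell\le C/a\le C/\alpha$, we obtain $m\ge c\alpha/|\epsilon|$.

The two steps and (4) give $mT\ge c\,\alpha T/|\epsilon|\ge c|\epsilon|^{-3}$. ∎

The cap $\bar\alpha$ is automatic when the tuning must work throughout $\mathcal P_\sigma$. Fix one problem $\mu_{\epsilon_1}$ on which the rule converges. If $\alpha>2/\min_i|\lambda_i(\epsilon_1)|$, all eigenvalues of $G$ on that problem lie outside the unit circle. The sequence $PG^tz^*$ is nonzero at $t=0$, so it is then unbounded.

### 5.3 Schedules and averaging

For regular rules we can allow schedules and averaging, and require accuracy at only one time.

**Theorem 2.** For every regular rule there are $\alpha_0,c,\epsilon_0>0$ with the following property. Let $0<|\epsilon|\le\epsilon_0$. Take any implementation with step-sizes $\alpha_t\le\alpha_0$ and any batch sizes, using $N$ transitions in total. Let $\hat\theta=\sum_tw_t\theta_t$, where the weights are deterministic, nonnegative and sum to one. Then, on $\mu_\epsilon$,
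$$\mathbb E(\hat\theta-\theta^*)^2\ge c\,(\theta^*)^2\min\Big\{1,\frac1{\epsilon^6N^2}\Big\}.$$

*Proof.* There is one slow eigenvalue, $s(\epsilon)$, and $c\epsilon^2\le-s\le C\epsilon^2$. For $k\le t$, define
$$K_{t,k}=\prod_{i=k}^{t-1}(I+\alpha_iM),\qquad p_{t,k}=\prod_{i=k}^{t-1}(1+\alpha_is)\in(0,1].$$
Then $K_{t,k}\Pi=p_{t,k}\Pi$. For small $\alpha_0$, a Lyapunov norm for the fast part of $M(0)$ gives
$$\|K_{t,k}(I-\Pi)\|\le C\exp\Big(-c\sum_{i=k}^{t-1}\alpha_i\Big).\tag{9}$$
The equilibrium $z^*=-M^{-1}h$ satisfies
$$(I-\Pi)z^*=O(1),\qquad \Pi z^*=O(\epsilon^{-2}),\qquad P\Pi z^*=\theta^*+O(1).$$
Consequently
$$\mathbb Ez_t=(I-K_{t,0})z^*=(1-p_{t,0})\Pi z^*+O(1).\tag{10}$$
If $\sum_tw_tp_{t,0}\ge1/4$, then (10) shows that the bias is at least $|\theta^*|/5$, and we are done. Otherwise, the times with $p_{t,0}\le1/2$ carry weight at least $1/2$. We bound the variance in this case.

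Cut the steps into consecutive blocks $[t_j,t_{j+1})$ whose step-sizes sum to a number in $[L,L+\alpha_0]$, leaving a shorter remainder at the end. Let block $j$ use $N_j$ transitions and have score $Z_j$.

Put $d_j=\mathbb E[\hat\theta Z_j]$. By Lemma 1, this is the second derivative of $\mathbb E\hat\theta$ when $\epsilon$ is varied in block $j$ alone. The scores are centered and independent, so Bessel's inequality gives
$$\operatorname{Var}\hat\theta\ge\sum_j\frac{d_j^2}{4N_j^2}.\tag{11}$$

Block $j$ acts on the mean by an affine map $z\mapsto K_jz+k_j$. This map, and the map of any initial part of the block, is a polynomial in $\epsilon$ that is uniformly bounded on the complex unit disc. By Cauchy's estimate, its second derivative is bounded near zero.

Since $\Pi$ has rank one, $\Pi K_j''\Pi=\kappa_j\Pi$ for a scalar $\kappa_j$. Lemma 2 gives $c\le|\kappa_j|\le C$. For $t\ge t_{j+1}$, equations (9) and (10) give
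$$\begin{aligned}\mathbb E[\theta_tZ_j]&=PK_{t,t_{j+1}}\big(K_j''\,\mathbb Ez_{t_j}+k_j''\big)\\&=\kappa_j\,p_{t,t_{j+1}}(1-p_{t_j,0})P\Pi z^*+O(p_{t,t_{j+1}})+O\Big(\epsilon^{-2}e^{-c\sum_{i=t_{j+1}}^{t-1}\alpha_i}\Big).\end{aligned}$$
For fixed $t$, each error term sums over $j$ to $O(\epsilon^{-2})$, by comparison with a geometric series. The block containing $t$ contributes $O(\epsilon^{-2})$, and later blocks contribute zero. Averaging over $t$ gives $\sum_j|d_j-a_j|\le C\epsilon^{-2}$, where
$$a_j=\kappa_ju_j\,P\Pi z^*,\qquad u_j=(1-p_{t_j,0})\sum_{t\ge t_{j+1}}w_tp_{t,t_{j+1}}\in[0,1].$$

Consider a time $t$ with $p_{t,0}\le1/2$. Each block, or part of a block, multiplies $p$ by at least $1-C\epsilon^2$. So at least $c\epsilon^{-2}$ blocks end by time $t$ and satisfy $p_{t,t_j}\ge3/4$. For these blocks, $p_{t,t_{j+1}}\ge3/4$ and $p_{t_j,0}=p_{t,0}/p_{t,t_j}\le2/3$. Such times carry half the weight, so $\sum_ju_j\ge c\epsilon^{-2}$.

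Set $x_j=|\epsilon|\min\{|a_j|,|d_j|\}$. Then $0\le x_j\le C$, and
$$\sum_jx_j\ge|\epsilon|\sum_j|a_j|-|\epsilon|\sum_j|d_j-a_j|\ge c\epsilon^{-2}-C|\epsilon|^{-1}\ge c\epsilon^{-2}.$$
By (11) and Hölder's inequality,
$$\operatorname{Var}\hat\theta\ge\frac c{\epsilon^2}\sum_j\frac{x_j^3}{N_j^2}\ge\frac c{\epsilon^2}\,\frac{(\sum_jx_j)^3}{(\sum_jN_j)^2}\ge\frac c{\epsilon^8N^2}.$$
Since $(\theta^*)^2=\epsilon^{-2}$, this is the claim. ∎

### 5.4 Matching upper bounds

We return to arbitrary dimension. Both upper bounds use a standard decomposition, proved in Appendix A.3.

**Lemma 4.** Let $x_{t+1}=G_tx_t+g_t$, where $x_0$ is fixed, the pairs $(G_t,g_t)$ are i.i.d. and square integrable, and $\mathbb Eg_t=0$. Suppose nonnegative quadratic forms $V,Q$ satisfy $\mathbb EV(G_tx)\le V(x)-Q(x)$ and $Q\ge\varrho V$. Then $x_t=x_t^{\rm init}+x_t^{\rm noise}$, where
$$\mathbb EV(x_t^{\rm init})\le(1-\varrho)^tV(x_0),\qquad\mathbb EQ(x_t^{\rm noise})\le\mathbb EV(g_0).$$

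**Theorem 3 (Impression GTD).** Under Assumption 1, if $\alpha\le\min\{1,m^2\sigma^2/4\}$, then (2) satisfies
$$\mathbb E\|\theta_t-\theta^*\|^2\le\frac4{\sigma^2}\Big(1-\frac{\alpha\sigma^2}4\Big)^t\|\theta^*\|^2+4\alpha\Big(\frac1m+\frac2{m^2\sigma^2}\Big)\nu^2 .$$

*Proof.* The error $e=\theta-\theta^*$ has homogeneous update $e^+=e-\alpha A_1^\top A_2e$ and additive noise $g=-\alpha A_1^\top(A_2\theta^*+b_2)$, which has mean zero. Assumption 1 gives
$$\mathbb E\|A_2e\|^2\le\min\big\{\|e\|^2,\ \|Ae\|^2+\|e\|^2/m\big\},$$
and, for every fixed vector $y$,
$$\mathbb E\|A_1^\top y\|^2\le\|y\|^2,\qquad\mathbb E\|A^{-\top}A_1^\top y\|^2\le\Big(1+\frac1{m\sigma^2}\Big)\|y\|^2.\tag{12}$$
Put $\omega=\alpha/(m\sigma^2)$. Expanding the squares, and using independence and $\alpha\le1$, we get
$$\begin{aligned}\mathbb E\|e^+\|^2&\le\|e\|^2-\alpha\|Ae\|^2+\alpha^2\|e\|^2/m,\\ \mathbb E\|A^{-\top}e^+\|^2&\le\|A^{-\top}e\|^2-\alpha\|e\|^2+\alpha\omega\big(\|Ae\|^2+\|e\|^2/m\big).\end{aligned}$$
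Let $V(e)=\|A^{-\top}e\|^2+\omega\|e\|^2$. The terms in $\|Ae\|^2$ cancel, leaving
$$\mathbb EV(e^+)\le V(e)-\alpha(1-2\omega/m)\|e\|^2\le V(e)-\tfrac\alpha2\|e\|^2 .$$
Also $\|e\|^2\le V(e)\le2\sigma^{-2}\|e\|^2$. By (12),
$$\mathbb EV(g)\le\alpha^2\Big(1+\frac2{m\sigma^2}\Big)\frac{\nu^2}m.$$
Apply Lemma 4 with $Q=\frac\alpha2\|e\|^2$ and $\varrho=\alpha\sigma^2/4$, and use $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. ∎

**Theorem 4 (GTD).** Under Assumption 1, let $\omega=3+2\beta/\sigma^2$. If $\beta\le1/4$ and $\alpha\omega\le1/4$, then (1) satisfies
$$\mathbb E\|\theta_t-\theta^*\|^2\le\frac4\alpha\Big(1-\frac{\min\{\beta,\alpha\sigma^2\}}{16}\Big)^t\|\theta^*\|^2+\Big(12\alpha+\frac{8\alpha\beta}{\sigma^2}\Big)\nu^2 .$$

*Proof.* The homogeneous update is
$$e^+=e-\alpha\hat A^\top u,\qquad u^+=(1-\beta)u+\beta\hat Ae,$$
and the additive noise is $g=(0,\beta(\hat A\theta^*+\hat b))$. Let $\mathcal E=\|e\|^2+(\alpha/\beta)\|u\|^2$. Since $\alpha+2\beta\le1$,
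$$\begin{aligned}\mathbb E\mathcal E^+&\le\mathcal E-\alpha(2-\alpha-\beta)\|u\|^2-2\alpha\beta\,u^\top Ae+\alpha\beta\|e\|^2\\&\le\mathcal E-\alpha\|u\|^2+2\alpha\beta\|e\|^2.\end{aligned}\tag{13}$$
Next let $p=A^{-\top}e$, so that $p^\top Ae=\|e\|^2$. Then
$$\begin{aligned}\mathbb E\|p^+\|^2&\le\|p\|^2-2\alpha\,p^\top u+\alpha^2\sigma^{-2}\|u\|^2,\\ \mathbb E[(p^+)^\top u^+]&\ge(1-\beta)p^\top u+\beta\|e\|^2-\alpha\|u\|^2-\alpha\beta\sigma^{-1}\|u\|\|e\|.\end{aligned}$$
Let $\mathcal F=(\beta/\alpha)\|p\|^2-2p^\top u$. Using $2\alpha\sigma^{-1}\|u\|\|e\|\le\|e\|^2+\alpha\sigma^{-2}\|u\|^2$, we obtain
$$\mathbb E\mathcal F^+\le\mathcal F-\beta\|e\|^2+\alpha(\omega-1)\|u\|^2.\tag{14}$$
For $V=\mathcal F+\omega\mathcal E$, inequalities (13) and (14) give
$$\mathbb EV^+\le V-\beta(1-2\alpha\omega)\|e\|^2-\alpha\|u\|^2\le V-\tfrac\beta2\mathcal E .$$
From $2|p^\top u|\le(\beta/\alpha)\|p\|^2+(\alpha/\beta)\|u\|^2$ we get
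$$2\Big(1+\frac\beta{\sigma^2}\Big)\mathcal E\le V\le4\Big(1+\frac\beta{\alpha\sigma^2}\Big)\mathcal E .$$
The ratio of these two coefficients is at most $2/\alpha$. Finally, $\mathbb EV(g)=\omega\alpha\beta\nu^2$. Apply Lemma 4 with $Q=\frac\beta2\mathcal E$ and $\varrho=\min\{\beta,\alpha\sigma^2\}/16$. ∎

**Corollary 1.** Let $\sigma$ be small and $N\ge2$. Up to constants and powers of $\log N$, the best worst-case relative error over $\mathcal P_\sigma$ after $N$ transitions is as follows.

1. For a regular rule, tuned and averaged as in Theorem 2, it is at least
$$\min\Big\{1,\frac1{\sigma^2N}+\frac1{\sigma^6N^2}\Big\}.$$
This is attained by Impression GTD, and by GTD with $\beta=\alpha$.
2. Among all estimators it is $\min\{1,1/(\sigma^2N)\}$. This is attained by GTD with $\beta=\alpha\sigma^2$.

*Proof.* Compare $\epsilon=\sigma$ with $\epsilon=\sigma+\Delta$, where $\Delta=\min\{\sigma,N^{-1/2}\}$. The $\chi^2$-divergence between the two sample laws is $(1+\Delta^2/(1-\sigma^2))^N-1=O(1)$. The two solutions differ by at least $\Delta/(2\sigma^2)$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives relative error at least $c\Delta^2/\sigma^2$ for every estimator. With Theorem 2, this proves both lower bounds.

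For Impression GTD, fix any constant $\alpha\in(0,1]$. In Theorem 3, take $t=\lceil4\log N/(\alpha\sigma^2)\rceil$ and $m=\lfloor N/(2t)\rfloor$. For GTD, take $t=N$ and $\alpha=32\log N/(\sigma^2N)$ in Theorem 4. Impression GTD, and GTD with $\beta=\alpha$, then have relative error
$$O\Big(\frac{\log N}{\sigma^2N}+\frac{\log^2N}{\sigma^6N^2}\Big).$$
For GTD with $\beta=\alpha\sigma^2$, only the first term remains. Whenever a step-size condition fails, the corresponding bound exceeds a constant, and the initial iterate zero suffices. ∎

The extra term dominates until $N$ reaches order $\sigma^{-4}$. It is therefore invisible in the asymptotic variance, although it determines how many transitions are needed for a fixed accuracy. The choice $\beta=\alpha\sigma^2$ that removes it gives the helper the *smaller* step-size, reversing the usual two-time-scale prescription.

Table 1 collects the costs.

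| Method | Tuning | Transitions | Lower bound |
|---|---|---|---|
| Impression GTD, $m=1$ | $\alpha\asymp\sigma^2$ | $\sigma^{-4}$ | Proposition 1 |
| Impression GTD, best batch size | $\alpha\asymp1,\ m\asymp1/\sigma$ | $\sigma^{-3}$ | Theorem 1, for all rules |
| GTD, one step-size | $\alpha=\beta\asymp\sigma$ | $\sigma^{-3}$ | Theorem 1, for all rules |
| GTD, two step-sizes | $\alpha\asymp1,\ \beta\asymp\sigma^2$ | $\sigma^{-2}$ | Corollary 1, for all estimators |

*Table 1: Transitions needed for a fixed small relative error over $\mathcal P_\sigma$, up to a factor of $\log(1/\sigma)$.*

## 6. Examples

We give two exact calculations on the two-state problem in place of simulations.

### 6.1 The batch size of Impression GTD

**Proposition 1.** Run (2) on $\mu_\epsilon$ with $\alpha\le1$. If $\mathbb E(\theta_t-\theta^*)^2\le(\theta^*)^2/4$ for all $t\ge T$, then
$$2mT\ge\max\Big\{\frac m{\epsilon^2},\ \frac1{2m\epsilon^4}\Big\}.$$

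*Proof.* The bias has size $(1-\alpha\epsilon^2)^T|\theta^*|$, so $\alpha\epsilon^2T\ge1/2$.

Let $G=1-\alpha A_1A_2$. The iterate $\theta_{t+1}$ is $G_t\cdots G_1\theta_1$ plus a variable distributed as $\theta_t$. Since $\mathbb E\theta_1^2>0$, bounded second moments force $\mathbb EG^2\le1$. But
$$\mathbb EG^2=1-2\alpha\epsilon^2+\alpha^2\Big(\epsilon^2+\frac{1-\epsilon^2}m\Big)^2\ge1-2\alpha\epsilon^2+\frac{\alpha^2}{m^2}.$$
Hence $\alpha\le\min\{1,2m^2\epsilon^2\}$, and the claim follows. ∎

Theorem 3 matches this bound for every $m$, up to a logarithm. Larger batches reduce the total work until $m\asymp1/\sigma$, and increase it afterwards.

### 6.2 Averaging a rotating rule

Theorem 2 needs its regularity hypothesis. Take $z\in\mathbb C\cong\mathbb R^2$, the output $\theta=\operatorname{Re}z$, and two signs per step:
$$z^+=z+\alpha\big[(iX_1-X_1X_2)z+i-X_1\big].$$
The mean update is $(i\epsilon-\epsilon^2)(z-\theta^*)$. The rule is convergent, with two slow eigenvalues, so Theorem 1 applies to its iterates.

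Its average is faster. Run $T$ steps with $\alpha=T^{-1/2}$, and put $e_t=z_t-\theta^*$. The random multiplier has second moment at most $1+2\alpha^2$, and the centered additive noise has size $O(\alpha|\theta^*|)$. Hence $\mathbb E|e_t|^2\le C(\theta^*)^2$ for $t\le T$. Summing the recursion gives
$$\alpha(i\epsilon-\epsilon^2)\sum_{t<T}e_t=e_T-e_0-Y_T,$$
where $Y_T$ is a martingale with $\mathbb E|Y_T|^2\le CT\alpha^2(\theta^*)^2$. The uniform average therefore has mean squared error at most $C(\theta^*)^2/(\epsilon^2T)$.

That averaging damps rotations is well known; see, e.g., Mou et al. (2020). A running average has its own step-size $1/t$, and this rule uses it as a second time scale. Theorem 2 shows that regular rules cannot do so.

## 7. Conclusion and Discussion

A single step-size makes off-policy TD learning easier to tune, at the cost of one factor of $1/\sigma$ in the number of transitions. No choice of helper variables or unbiased batch estimator avoids this cost within the class (3). Impression GTD is optimal in the class up to a logarithm, provided its batch size is tuned to about $1/\sigma$.

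The cost concerns time scales rather than the number of parameters a user must search over. In the last row of Table 1, $\alpha$ depends only on the target accuracy, and only $\beta$ depends on the problem.

The results have limits. They concern linear rules, fresh i.i.d. batches and mean squared error. They do not cover methods that accumulate an estimate of $A$ or reuse a finite buffer. The constants in the lower bounds depend on the rule, as they must, since Theorem 4 beats the bound by changing the ratio $\eta$ with $\sigma$. We have not settled the case of the last iterate of a non-regular rule under a time-varying schedule.

## Appendix A

### A.1 Proof of Lemma 2

Until the last paragraph, all matrices and derivatives are evaluated at $\epsilon=0$. Choose coordinates in which $M=\operatorname{diag}(J,F)$, where $J$ has purely imaginary spectrum and $F$ has spectrum in the open left half-plane. If there are no fast eigenvalues, omit the terms involving $F$.

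For small $\epsilon$, the slow subspace is the graph of an analytic matrix $R(\epsilon)$ with $R(0)=0$. Invariance means that, for every small $\epsilon$,
$$M_{21}+M_{22}R=R(M_{11}+M_{12}R),\qquad s=\operatorname{tr}(M_{11}+M_{12}R).$$
Differentiating the first equation gives $M_{21}'+FR'=R'J$. Its unique solution is $R'=\int_0^\infty e^{\tau F}M_{21}'e^{-\tau J}d\tau$. Therefore
$$s''(0)=\operatorname{tr}M_{11}''+2\int_0^\infty f(\tau)\,d\tau,\qquad f(\tau)=\operatorname{tr}\big(e^{-\tau J}M_{12}'e^{\tau F}M_{21}'\big).\tag{15}$$

Define $\Gamma(L)=\operatorname{tr}\big(\Pi e^{-LM}(e^{LM})''\big)$. Duhamel's formula, applied twice, and cyclicity of the trace give
$$\Gamma(L)=L\operatorname{tr}M_{11}''+2\int_0^L(L-\tau)\big(a(\tau)+f(\tau)\big)d\tau,$$
where $a(\tau)=\operatorname{tr}(e^{-\tau J}M_{11}'e^{\tau J}M_{11}')$.

Suppose $\Gamma(L)=0$ for all $L>0$. Differentiating in $L$ gives $\operatorname{tr}M_{11}''=0$ and $a+f\equiv0$. The function $a$ is a combination of terms $\tau^ke^{\lambda\tau}$ with $\operatorname{Re}\lambda=0$. The function $f$ is a combination of such terms with $\operatorname{Re}\lambda<0$. These terms are linearly independent, so $f\equiv0$. Then (15) gives $s''(0)=0$, a contradiction. Fix $L>0$ with $\Gamma(L)\ne0$.

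The factors of $K(\epsilon)$ commute, and $\sum_i\alpha_i^2\le\alpha_0(L+\alpha_0)$. Taking their logarithms shows that $K(\epsilon)=e^{LM(\epsilon)}+O(\alpha_0)$, uniformly on the complex unit disc. By Cauchy's estimate, the second derivatives also differ by $O(\alpha_0)$ near zero. Thus
$$\operatorname{tr}\big(\Pi(\epsilon)K(\epsilon)^{-1}K''(\epsilon)\big)=\Gamma(L)+O(\alpha_0+|\epsilon|),$$
which proves the lemma. ∎

### A.2 Proof of Lemma 3

Write $(M(\epsilon),h(\epsilon))=\sum_k(M_k,h_k)\epsilon^k$. Unbiasedness from $m$ signs implies that the degree is at most $m$.

*Symmetrization.* Let $U_k$ be the average of all products of $k$ distinct signs in a batch, so that $\mathbb EU_k=\epsilon^k$. The functions $U_0,\dots,U_m$ form a basis for the functions of the number of positive signs. This count is a sufficient statistic. So the conditional expectation of any unbiased estimator, given the count, is
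$$(\hat M,\hat h)=\sum_k(M_k,h_k)U_k.\tag{16}$$
Condition (3) on the counts of all batches. By independence, the result is the same recursion with the estimator (16). By Jensen's inequality, no mean squared error increases.

The $U_k$ are linearly independent and every count has positive probability. Hence the possible values of (16) span the same space as the pairs $(M_k,h_k)$.

*Reduction.* Let $\mathcal R$ be the smallest subspace that contains all $h_k$ and is invariant under all $M_k$. Let $\mathcal N$ be the largest subspace of $\mathcal R\cap\ker P$ that is invariant under all $M_k$. The reduced rule is the one induced on $\mathcal R/\mathcal N$. It depends only on the original rule. It is convergent, and under (16) it produces the same outputs. We work with it from now on.

*Stability at $a=\alpha$.* Let $\Phi_t=(I+\alpha\hat M_{t-1})\cdots(I+\alpha\hat M_0)$. We claim that, for some finite $k$, the matrices
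$$X=\sum_{i\le k}\mathbb E[z_iz_i^\top],\qquad Y=\sum_{j\le k}\mathbb E[\Phi_j^\top P^\top P\Phi_j]$$
are positive definite.

The span of all possible values of all $z_i$ contains every $h_k$, since $z_1=\alpha\hat h_0$. By (3), it is invariant under every value of $\hat M$, hence under every $M_k$. So it is the whole space. Similarly, the vectors $v$ with $P\Phi_jv=0$ almost surely for all $j\ge0$ form a subspace of $\ker P$ that is invariant under every $M_k$. This subspace is zero. Finite dimension now gives the claim.

Let $S=\sup_t\mathbb E\theta_t^2<\infty$. The output $\theta_{i+t+j}$ is the sum of two terms. One is $P$ applied to $z_i$ propagated through $t+j$ fresh homogeneous steps. The other has the law of $\theta_{t+j}$. So the first term has second moment at most $4S$. Summing over $i,j\le k$ and using independence gives
$$\mathbb E\operatorname{tr}\big(Y\Phi_tX\Phi_t^\top\big)\le4(k+1)^2S .$$
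Since $X$ and $Y$ are positive definite, $\sup_t\mathbb E\|\Phi_t\|^2<\infty$.

*Smaller step-sizes.* Let $B_i$ be independent Bernoulli variables with mean $a/\alpha$, independent of the data. The product in (6) is the conditional expectation, given the data, of the product of the matrices $I+B_i\alpha\hat M_i$. Given the $B_i$, the latter product has the law of $\Phi_j$ with $j=\sum_iB_i$. Jensen's inequality gives (6). ∎

### A.3 Proof of Lemma 4

Set
$$x_t^{\rm init}=G_{t-1}\cdots G_0x_0,\qquad x_t^{\rm noise}=\sum_{i<t}G_{t-1}\cdots G_{i+1}g_i .$$
The first bound follows by iterating the drift inequality.

Each $g_i$ is centered and independent of all later pairs. So the cross terms in $\mathbb EQ(x_t^{\rm noise})$ vanish, and
$$\mathbb EQ(x_t^{\rm noise})=\sum_{j<t}\mathbb EQ(G_j\cdots G_1g_0)\le\sum_{j<t}\Big[\mathbb EV(G_j\cdots G_1g_0)-\mathbb EV(G_{j+1}\cdots G_1g_0)\Big]\le\mathbb EV(g_0).$$
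∎
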